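\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\LS}{LS}
\DeclareMathOperator{\Regret}{Regret}
\newcommand{\dc}{\mathrm{dc}}

\title{A Short Proof of High-Probability Regret Bounds for\\Feel-Good Thompson Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
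Feel-good Thompson sampling (FGTS) explores by tilting a posterior toward reward functions that promise large rewards. Li, Zhao and Gu (2026) proved high-probability regret bounds for its cumulative and current-step variants in contextual bandits with general function approximation. We give a shorter, self-contained proof of both theorems. The idea is to divide an exponential moment by the posterior density at one fixed function near the truth. Only likelihood ratios between two fixed functions then remain, and averaging removes the density at the end. Two lemmas of a few lines each serve both variants and bound a moment generating function of the regret itself. Each theorem then follows from a single use of Markov's inequality, with no martingale concentration inequality, variational formula or union bound. The assumptions and hyperparameters are unchanged, and no term of either bound increases.
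\end{abstract}

\section{Introduction}

In a contextual bandit, a learner repeatedly chooses an action for an observed context and sees the reward of that action alone. Thompson sampling makes this choice greedily, using a reward function drawn from a posterior. Feel-good Thompson sampling (FGTS) also gives extra posterior weight to functions whose best predicted reward is large~\citep{zhang2022feel}. This bonus is either accumulated over past contexts or evaluated only at the current one~\citep{dann2021provably}.

\citet{li2026high} recently bounded the regret of both variants with high probability. Their proofs isolate the normalizing constant of the posterior and bound it from below. For cumulative exploration, this leads to three failure events: one compares the regret with its conditional means, one compares those means with the normalizer, and one controls the noise inside the normalizer. For current-step exploration, a second bound on the normalizer is followed by a union bound over the rounds. This suggests the following question:
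\begin{center}
\emph{Can one elementary device bound an exponential moment of the regret for both variants?}
\end{center}

We show that it can. Let $\rho$ be the density of the posterior with respect to the prior, and let $Y$ be a nonnegative random variable. To bound $\EE[Y]$, we bound
\begin{align*}
\EE\big[Y/\rho(g)\big]
\end{align*}
for each fixed function $g$ near the true reward function. This is easier, because posterior averages now involve only the ratios $\rho(f)/\rho(g)$, in which the normalizer cancels. It is also enough: $\rho$ integrates to one, so it cannot be large on average over a set of substantial prior mass.

This recovers both main theorems of \citet{li2026high} with their explicit constants. As a by-product, two terms disappear from the cumulative bound, and $\log(T/\delta)$ becomes at most $\log(2/\delta)$ in the current-step bound.

\section{Related Work}

\paragraph{Feel-Good Thompson sampling (FGTS).}
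The cumulative algorithm and its decoupling coefficient are due to \citet{zhang2022feel}, who bounded its expected regret with the potential method for exponential weights. \citet{dann2021provably} introduced the current-step bonus and a sequential decoupling inequality, and \citet{li2025variance} compared the two types. \citet{foster2023model} combined the feel-good bonus with the decision-estimation coefficient.

\paragraph{High-probability guarantees.}
The closest work is \citet{li2026high}, which contains the only earlier proof of these bounds that we know of. We take the statements and the tuning from that paper. Two ingredients of its current-step analysis also reappear here: the per-round loss that we call $U_t$, and the subgaussian computation in Lemma~\ref{lemma:ratio}, which it performs with a local prior mean in place of our $g$. We invoke none of its results. For tempered exponential weights, \citet{chen2022unified} earlier obtained high-probability estimation bounds by applying martingale concentration to log normalizers.

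\paragraph{Prior--posterior ratios.}
For a correctly specified likelihood, the ratio of prior to posterior density at the true parameter is a martingale. \citet{waudby2020confidence} and \citet{neiswanger2021uncertainty} use this form of the classical mixture likelihood ratio to build confidence sequences. Our $1/\rho(g)$ is the same ratio, taken for a tilted posterior at an approximately true function. Lemma~\ref{lemma:average} is a harmonic-mean version of the familiar step of restricting a Bayesian integral to a neighborhood of the truth~\citep[e.g.,][]{ghosal2000convergence}. What we add is the observation that, for cumulative FGTS, the exponentiated \emph{realized regret} times this ratio is a supermartingale up to a deterministic factor, and that the same division handles current-step FGTS.

\section{Preliminaries}

\subsection{Contextual Bandits}

The setting is that of \citet{li2026high}. At each time $t=1,\ldots,T$, a context $x_t\in\cX$ and an action set $\cA_t\subseteq\cA$ are revealed, both of which may depend on the past. The learner draws a function $f_t$ from a class $\cF$ of maps $\cX\times\cA\to[-1,1]$ and plays a maximizer $a_t$ of $f_t(x_t,\cdot)$ over $\cA_t$. With $z_t=(x_t,a_t)$, the observed reward is $r_t=f_*(z_t)+\epsilon_t$ for an unknown $f_*\in\cF$. Set
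\begin{align*}
V_t(f)=\max_{a\in\cA_t}f(x_t,a),\qquad
\Regret(t)=\sum_{s=1}^t\big[V_s(f_*)-f_*(z_s)\big].
\end{align*}
Greedy play means that $V_t(f_t)=f_t(z_t)$. As usual, maxima exist, and evaluation maps and tie-breaking are measurable.

\medskip\noindent\textbf{Subgaussian noise.}
Let $\cH_t$ be the $\sigma$-field generated by the initial information, the first $t-1$ rounds and $(x_t,\cA_t)$. Let $\cG_t=\sigma(\cH_t,f_t,a_t)$.
\begin{assumption}\label{ass:noise}
$\EE[e^{u\epsilon_t}\mid\cG_t]\le e^{u^2/8}$ almost surely, for all $t\le T$ and $u\in\RR$.
\end{assumption}

\subsection{Feel-Good Thompson Sampling}

Fix a prior $p_0$ on $\cF$ and hyperparameters $\eta,\lambda>0$, and let $w_t(f)=\exp(-\eta(r_t-f(z_t))^2)$. Given $\cH_t$, the draw $f_t$ has law $p_t(\mathrm df)=\rho_t(f)\,p_0(\mathrm df)$, where the density $\rho_t$ takes one of two forms.
\begin{itemize}
\item \textbf{Type A} (cumulative): $\displaystyle\rho_t(f)\propto\prod_{s<t}\big[w_s(f)\,e^{\lambda V_s(f)}\big]$.
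\item \textbf{Type B} (current-step): $\displaystyle\rho_t(f)\propto e^{\lambda V_t(f)}\prod_{s<t}w_s(f)$.
\end{itemize}
Together with $\int\rho_t\,\mathrm dp_0=1$, these formulas define $\rho_t(f)\in(0,\infty)$ at every $f\in\cF$. For Type A they also define $\rho_{T+1}$, and $\rho_1\equiv1$.

\section{Main Results}

\subsection{Decoupling Coefficient and Prior Coverage}

The bounds involve one decoupling coefficient for each type.

\begin{definition}\label{def:A}
A number $\dc\in(0,\infty)$ is a Type-A decoupling coefficient if
\begin{align*}
\EE[f(x,a)-f_*(x,a)]\le\frac{\dc}{4\gamma}+\gamma\,\EE\big[(f'(x,a)-f_*(x,a))^2\big]
\end{align*}
for all $\gamma>0$, all $x\in\cX$ and all random pairs $(f,a)\in\cF\times\cA$, where $f'$ has the law of $f$ and is independent of $a$.
\end{definition}

\begin{definition}\label{def:B}
A number $\dc_T\in(0,\infty)$ is a Type-B decoupling coefficient if
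\begin{align*}
\sum_{t=1}^T[f_t(z_t)-f_*(z_t)]\le\frac{\dc_T}{4\gamma}+\gamma\sum_{t=1}^T\sum_{s<t}(f_t(z_s)-f_*(z_s))^2
\end{align*}
for all $\gamma\in(0,1]$, all $f_1,\ldots,f_T\in\cF$ and all $z_1,\ldots,z_T\in\cX\times\cA$.
\end{definition}

\paragraph{Prior coverage.}
Throughout, $h=1/T$ and $\cF_h=\{g\in\cF:\|g-f_*\|_\infty\le h\}$, and $D\in(0,\infty)$ satisfies
\begin{align*}
p_0(\cF_h)\ge e^{-D}.
\end{align*}
\citet{li2026high} state their theorems for the smallest $\dc$, $\dc_T$ and $D$, so that $D=\log(1/p_0(\cF_{1/T}))$. We allow any valid values, which also covers tuning by upper bounds.

\paragraph{The linear setting.}
Here $\cF$ consists of the functions $f_\theta(z)=\langle\theta,\phi(z)\rangle$, with $\theta$ and $\phi(z)$ in the unit ball of $\RR^d$, and $\theta$ is uniform on this ball under the prior. Standard estimates, recalled in Appendix~\ref{app:linear}, allow $\dc=d$, $D=d\log(2T)$ and $\dc_T=O(d\log(2T))$.

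\subsection{Cumulative Feel-Good Exploration}

\begin{theorem}\label{thm:A}
Under Assumption~\ref{ass:noise}, Type-A FGTS with $\eta=0.2$ and any $\lambda>0$ satisfies
\begin{align}
\log\EE\,e^{\lambda\Regret(T)}\le D+T\lambda^2(5\,\dc+4)+\lambda+1/T.\label{eq:mgfA}
\end{align}
If $\lambda=\sqrt{D/(5T\,\dc)}$ and $\delta\in(0,1/3)$, then with probability at least $1-3\delta$,
\begin{align}
\Regret(T)\le2\sqrt{5T\,\dc\,D}+4\sqrt{\frac{TD}{5\,\dc}}+\sqrt{\frac{5T\,\dc}{D}}\log\frac1\delta+1.\label{eq:tailA}
\end{align}
\end{theorem}

The bound of \citet[Section~4.2]{li2026high} is the right-hand side of \eqref{eq:tailA} plus the positive quantity
\begin{align*}
\bigg(4\sqrt T+\sqrt{\frac{\dc}{5D}}\bigg)\sqrt{2\log(1/\delta)}+\sqrt{\frac{\dc}{5TD}},
\end{align*}
so Theorem~\ref{thm:A} implies it.

\paragraph{Implications for linear bandits.}
Substitute $\dc=d$ and $D=d\log(2T)$, and replace $\delta$ by $\delta/3$. With probability at least $1-\delta$,
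\begin{align*}
\Regret(T)=O\Big(d\sqrt{T\log(2T)}+\sqrt{T/\log(2T)}\,\log(1/\delta)\Big).
\end{align*}

\subsection{Current-Step Feel-Good Exploration}

\begin{theorem}\label{thm:B}
Under Assumption~\ref{ass:noise}, Type-B FGTS with $\eta=0.5$ and any $\lambda\ge1/4$ satisfies
\begin{align}
\log\EE\,e^{\lambda\Regret(T)/T}\le D+(\lambda^2\dc_T+\lambda+1)/T.\label{eq:mgfB}
\end{align}
If $\lambda=\max\{1/4,\sqrt{TD/\dc_T}\}$ and $\delta\in(0,1)$, then with probability at least $1-\delta$,
\begin{align}
\Regret(T)\le2\sqrt{T\,\dc_T\,D}+2+\sqrt{\frac{T\,\dc_T}{D}}\log\frac{\min\{T,2\}}{\delta}.\label{eq:tailB}
\end{align}
\end{theorem}

The bound of \citet[Section~4.3]{li2026high} has $3$ in place of the additive $2$ and $T$ in place of $\min\{T,2\}$, so Theorem~\ref{thm:B} implies it.

\paragraph{Implications for linear bandits.}
Substitute $D=d\log(2T)$ and $\dc_T=O(D)$. With probability at least $1-\delta$,
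\begin{align*}
\Regret(T)=O\big(d\sqrt T\log(2T)+\sqrt T\log(1/\delta)\big).
\end{align*}

\section{Highlights of Proof}\label{sec:highlights}

Both proofs rest on the same two lemmas. Write $\LS_t(f)=(f(z_t)-f_*(z_t))^2$. The first lemma is the only place where the noise assumption is used.

\begin{lemma}\label{lemma:ratio}
Under Assumption~\ref{ass:noise}, if $\eta\le0.5$, then for all fixed $f\in\cF$ and $g\in\cF_h$,
\begin{align*}
\EE\big[w_t(f)/w_t(g)\mid\cG_t\big]\le\exp\big(h^2-\eta(1-\eta)\LS_t(f)\big).
\end{align*}
\end{lemma}

The second is the only place where prior coverage is used. It allows arbitrary dependence between $Y$ and $\rho_t$.

\begin{lemma}\label{lemma:average}
If a random variable $Y\ge0$ satisfies $\EE[Y/\rho_t(g)]\le K$ for every $g\in\cF_h$, then $\EE[Y]\le e^DK$.
\end{lemma}

\subsection{Type A: the regret inside the potential}

We apply Lemma~\ref{lemma:average} to $Y=e^{\lambda\Regret(T)}$, so we follow the process $e^{\lambda\Regret(t)}/\rho_{t+1}(g)$. In one round, the regret multiplies it by $e^{\lambda(V_t(f_*)-f_*(z_t))}$, and the posterior update brings in $e^{\lambda(V_t(f)-V_t(g))}$ for a fresh draw $f\sim p_t$. The values $V_t(f_*)$ and $V_t(g)$ cancel up to $h$. What remains is $V_t(f)-f_*(z_t)$, whose mean is exactly the left-hand side of Definition~\ref{def:A}. Lemma~\ref{lemma:ratio} supplies the squared error that offsets it.

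This one process replaces the three failure events of \citet{li2026high}. It contains the realized regret, so the Azuma--Hoeffding step is unnecessary. It contains the likelihood of $g$, so there is no normalizer to bound through the Donsker--Varadhan formula and a further noise tail bound. A scalar inequality replaces their use of Cauchy--Schwarz and Hoeffding's lemma in the one-step estimate.

\subsection{Type B: cancellation in the density ratio}

Decoupling reduces the regret to a sum of losses $U_t(f_t)$, as in \citet{li2026high}. We apply Lemma~\ref{lemma:average} to $Y=e^{U_t(f_t)}$. After division by $\rho_t(g)$, its expectation is a prior average of products of the ratios in Lemma~\ref{lemma:ratio}, so this variant needs no lemma of its own. Convexity of the exponential then combines the rounds in place of a union bound, which is why $\log T$ disappears from the confidence term.

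\section{Conclusion}

Dividing by the posterior density at a nearly true function reduces both high-probability regret bounds for FGTS to one likelihood-ratio estimate and one averaging step. The argument bounds an exponential moment of the regret, so by Jensen's inequality it bounds the expected regret as well. Since the reward model enters only through Lemma~\ref{lemma:ratio}, the method may be useful for other likelihoods and feedback models.

\appendix

\section{Proof of Main Results}\label{app:main}

We use two immediate facts: $\Regret(T)\le2T$, and $V_t(f_*)-V_t(g)\le h$ for $g\in\cF_h$. Expectations and integrals of nonnegative quantities are exchanged by Tonelli's theorem.

\subsection{Proof of Theorem~\ref{thm:A}}

\begin{proof}
If $\lambda>1/2$, then $\lambda\Regret(T)\le4T\lambda^2$ and \eqref{eq:mgfA} is trivial. Let $\lambda\le1/2$, fix $g\in\cF_h$, and put
\begin{align*}
M_t=e^{\lambda\Regret(t)}/\rho_{t+1}(g),\qquad X_t(f)=V_t(f)-f_*(z_t)\in[-2,2].
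\end{align*}
Then $M_0=1$, and $M_{t-1}$ is $\cH_t$-measurable. The posterior update gives
\begin{align*}
\frac{M_t}{M_{t-1}}
=e^{\lambda(V_t(f_*)-f_*(z_t))}\,\frac{\EE_{f\sim p_t}[w_t(f)e^{\lambda V_t(f)}]}{w_t(g)e^{\lambda V_t(g)}}
\le e^{\lambda h}\,\EE_{f\sim p_t}\bigg[\frac{w_t(f)}{w_t(g)}\,e^{\lambda X_t(f)}\bigg].
\end{align*}
For $|u|\le1$ and $0\le v\le1$, since $1+u+u^2\ge3/4$,
\begin{align*}
e^{u-v}\le(1+u+u^2)(1-v/2)\le1+u+u^2-3v/8.
\end{align*}
Apply Lemma~\ref{lemma:ratio}, and then this inequality with $u=\lambda X_t(f)$ and $v=0.16\LS_t(f)\le0.64$:
\begin{align*}
\EE\bigg[\frac{M_t}{M_{t-1}}\,\bigg|\,\cG_t\bigg]
&\le e^{\lambda h+h^2}\,\EE_{f\sim p_t}\,e^{\lambda X_t(f)-0.16\LS_t(f)}\\
&\le e^{\lambda h+h^2}\Big(1+4\lambda^2+\EE_{f\sim p_t}\big[\lambda X_t(f)-0.05\LS_t(f)\big]\Big).
\end{align*}
Given $\cH_t$, the draw $f_t$ has law $p_t$, so greedy play gives $\EE_{f\sim p_t}V_t(f)=\EE[f_t(z_t)\mid\cH_t]$. Definition~\ref{def:A}, applied to the conditional law of $(f_t,a_t)$ with $\gamma=0.05/\lambda$, therefore yields
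\begin{align*}
\lambda\,\EE\big[\EE_{f\sim p_t}X_t(f)\mid\cH_t\big]
&=\lambda\,\EE\big[f_t(z_t)-f_*(z_t)\mid\cH_t\big]\\
&\le5\lambda^2\dc+0.05\,\EE\big[\EE_{f\sim p_t}\LS_t(f)\mid\cH_t\big].
\end{align*}
The squared errors in the last two displays cancel, leaving
\begin{align*}
\EE[M_t\mid\cH_t]\le M_{t-1}\exp\big(\lambda^2(5\,\dc+4)+\lambda h+h^2\big).
\end{align*}
Hence $\EE[M_T]\le\exp(T\lambda^2(5\,\dc+4)+\lambda+1/T)$ for every $g\in\cF_h$, and Lemma~\ref{lemma:average} gives \eqref{eq:mgfA}.

By Markov's inequality and $1/T\le\log3$, with probability at least $1-3\delta$,
\begin{align*}
\Regret(T)\le T\lambda(5\,\dc+4)+1+\frac{D+\log(1/\delta)}{\lambda}.
\end{align*}
At $\lambda=\sqrt{D/(5T\,\dc)}$ this is \eqref{eq:tailA}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:B}}

\begin{proof}
Greedy play and Definition~\ref{def:B} with $\gamma=1/(4\lambda)\le1$ give
\begin{align*}
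\lambda\Regret(T)\le\lambda^2\dc_T+\sum_{t=1}^TU_t(f_t),\qquad
U_t(f)=\lambda\big(V_t(f_*)-V_t(f)\big)+\frac14\sum_{s<t}\LS_s(f).
\end{align*}
For fixed $f\in\cF$ and $g\in\cF_h$, the formula for $\rho_t$ shows that
\begin{align*}
e^{U_t(f)}\,\frac{\rho_t(f)}{\rho_t(g)}
=e^{\lambda(V_t(f_*)-V_t(g))}\prod_{s<t}\bigg[e^{\LS_s(f)/4}\,\frac{w_s(f)}{w_s(g)}\bigg].
\end{align*}
The leading factor is at most $e^{\lambda h}$. The $s$-th bracket is $\cG_{s+1}$-measurable, and by Lemma~\ref{lemma:ratio} its mean given $\cG_s$ is at most $e^{h^2}$. Since $f_t$ has density $\rho_t$ given $\cH_t$,
\begin{align*}
\EE\bigg[\frac{e^{U_t(f_t)}}{\rho_t(g)}\bigg]
=\int\EE\bigg[e^{U_t(f)}\,\frac{\rho_t(f)}{\rho_t(g)}\bigg]p_0(\mathrm df)
\le e^{\lambda h+Th^2}=e^{(\lambda+1)/T}.
\end{align*}
Convexity of the exponential and Lemma~\ref{lemma:average} now give \eqref{eq:mgfB}:
\begin{align*}
\EE\,e^{\lambda\Regret(T)/T}\le e^{\lambda^2\dc_T/T}\cdot\frac1T\sum_{t=1}^T\EE\,e^{U_t(f_t)}
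\le e^{D+(\lambda^2\dc_T+\lambda+1)/T}.
\end{align*}

By Markov's inequality, with probability at least $1-\delta$,
\begin{align*}
\Regret(T)\le\lambda\,\dc_T+1+\frac T\lambda\big(D+1/T+\log(1/\delta)\big).
\end{align*}
If $T\ge2$ and $\lambda=\sqrt{TD/\dc_T}$, this implies \eqref{eq:tailB} because $1/T\le\log2$. In the remaining cases \eqref{eq:tailB} follows from $\Regret(T)\le2T$. This is clear for $T=1$. For $T\ge2$ and $\sqrt{TD/\dc_T}<1/4$, the last term of \eqref{eq:tailB} exceeds $4T\log2>2T$.
\end{proof}

\section{Proof of Lemmas in Section~\ref{sec:highlights}}

\subsection{Proof of Lemma~\ref{lemma:ratio}}

\begin{proof}
The errors $\alpha=f(z_t)-f_*(z_t)$ and $\beta=g(z_t)-f_*(z_t)$ are $\cG_t$-measurable, and $w_t(f)/w_t(g)=\exp(2\eta\epsilon_t(\alpha-\beta)-\eta\alpha^2+\eta\beta^2)$. By Assumption~\ref{ass:noise}, the logarithm of its conditional mean is at most
\begin{align*}
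\tfrac12\eta^2(\alpha-\beta)^2-\eta\alpha^2+\eta\beta^2\le-\eta(1-\eta)\alpha^2+\eta(1+\eta)\beta^2.
\end{align*}
Finally, $\alpha^2=\LS_t(f)$, $\beta^2\le h^2$ and $\eta(1+\eta)\le1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lemma:average}}

\begin{proof}
Let $m=p_0(\cF_h)$. By Cauchy--Schwarz and $\int\rho_t\,\mathrm dp_0=1$,
\begin{align*}
m^2\le\int_{\cF_h}\rho_t\,\mathrm dp_0\int_{\cF_h}\frac{\mathrm dp_0}{\rho_t}\le\int_{\cF_h}\frac{p_0(\mathrm dg)}{\rho_t(g)}.
\end{align*}
Multiplying by $Y$ and taking expectations gives $m^2\,\EE[Y]\le mK$, and $1/m\le e^D$.
\end{proof}

\section{Auxiliary Lemma}\label{app:linear}

The following known estimates~\citep{zhang2022feel,dann2021provably,li2026high} are used only to specialize the theorems to linear bandits. We include the usual arguments for completeness.

\begin{lemma}
In the linear setting one may take $\dc=d$, $\dc_T=16+16d\log(1+T^2)$ and $D=d\log(2T)$.
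\end{lemma}

\begin{proof}
Write $f_*=f_{\theta_*}$ and $\|v\|_\Sigma^2=v^\top\Sigma v$. In Definition~\ref{def:A}, let $\phi=\phi(x,a)$ and $\Sigma=\EE[\phi\phi^\top]$. Almost surely $\phi$ lies in the range of $\Sigma$, so $\langle\theta-\theta_*,\phi\rangle\le\gamma\|\theta-\theta_*\|_\Sigma^2+\|\phi\|_{\Sigma^\dagger}^2/(4\gamma)$. Take expectations and use $\EE\|\phi\|_{\Sigma^\dagger}^2=\operatorname{rank}\Sigma\le d$.

In Definition~\ref{def:B}, let $\Sigma_t=I/T+\sum_{s<t}\phi(z_s)\phi(z_s)^\top$ and $u_t=\|\phi(z_t)\|_{\Sigma_t^{-1}}^2$. The same inequality when $u_t\le1$, and the trivial bound $2$ otherwise, give
\begin{align*}
\langle\theta_t-\theta_*,\phi(z_t)\rangle\le\gamma\|\theta_t-\theta_*\|_{\Sigma_t}^2+(2/\gamma)\min\{1,u_t\}.
\end{align*}
Sum over $t$. The terms $I/T$ contribute at most $4\gamma\le4/\gamma$, and
\begin{align*}
\sum_{t=1}^T\min\{1,u_t\}\le2\sum_{t=1}^T\log(1+u_t)=2\log\frac{\det\Sigma_{T+1}}{\det\Sigma_1}\le2d\log(1+T^2).
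\end{align*}

Lastly, the ball of radius $h/2$ about $(1-h/2)\theta_*$ lies in the unit ball and within distance $h$ of $\theta_*$. Hence $p_0(\cF_h)\ge(2T)^{-d}$.
\end{proof}

\end{document}
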